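# The Importance of Being Squeezed: A Short Proof of the Efficiency Theorem for Conformal Prediction Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Diquigiovanni, Fontana and Vantini proved that modulating a conformal band by the envelope of the least extreme calibration residuals never gives a larger area than keeping its width constant, and they characterized equality. We obtain this theorem from two one-line bounds on an order statistic. The argument shows more: calibration leaves unchanged every band squeezed between the envelope and the constant-width band. It needs no maximizing points and no separate treatment of ties. We also examine the companion statement that transfers the theorem to the training envelope. It is false as stated, and we prove a corrected version under additional hypotheses.

*Keywords:* Conformal Prediction; Efficiency; Envelope; Functional data; Modulation function; Prediction band

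## 1 Introduction

A forecast of a curve is easiest to read when its uncertainty is drawn as a band. Conformal Prediction (Vovk et al. 2005), in its split form (Papadopoulos et al. 2002, Lei et al. 2018), guarantees the coverage of such a band in finite samples. Lei et al. (2015) applied it to functional data. Once coverage is secured, what remains to be controlled is size.

Diquigiovanni, Fontana and Vantini (2021), hereafter DFV, introduced a family of conformal bands whose width follows a *modulation function*. Coverage comes from the general conformal theory. The central result specific to their construction is the efficiency theorem, their Theorem 3, which compares an envelope modulation with a constant one. The same authors later extended it to multivariate curves (Diquigiovanni et al. 2022). Our theorem numbers for DFV, and our comments on that paper, refer to its arXiv version.

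DFV's proof, the simplest we know of, locates every modulated score relative to a candidate quantile. It bounds the scores of the retained curves and finds one that attains the bound. It then evaluates each discarded curve at a maximizing point and treats ties separately. A second step computes the constant band. We keep the first of these observations and replace the rest by the inequality $\|e/s\|\ge\|e\|/\|s\|$.

Envelopes of selected curves have a history of their own. Korpela et al. (2014) minimize their width. Narisetty and Nair (2016) and Myllymäki et al. (2017) use envelopes as central regions and as tests. The property that a band contains exactly the non-extreme curves is the *intrinsic graphical interpretation* of Myllymäki and Mrkvička (2024). Viewing calibration as the search for the smallest region that holds enough residuals is also standard (see, e.g., Pang and Margellos 2025). We use both viewpoints.

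The article is arranged as follows.

1. Section 2 gives the argument in geometric terms.
2. Section 3.1 recalls the framework and the classical coverage result (Theorem A).
3. Section 3.2 contains the efficiency theorem in a strengthened form (Theorem B), together with DFV's strict comparison theorem (Theorem C).
4. Section 3.3 gives a counterexample to DFV's asymptotic Theorem 2 and a replacement (Theorem D).

Section 4 concludes, and the proofs are collected in the Supplementary material. The proof of Theorem B uses none of the other theorems.

## 2 The Importance of Being Squeezed

Fix a central curve and an integer $r$. To calibrate a band around that curve is to rescale its width by the smallest factor for which it contains $r$ calibration curves.

Start from the calibrated band of constant width. Push its boundary inwards in any way, without crossing the curves it contains, and calibrate again. The new band need not grow, because it still contains $r$ curves. It cannot shrink, because it would then fit inside a narrower constant band, and no such band contains $r$ curves. Calibration therefore leaves it unchanged.

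Pushing the boundary as far as possible gives the envelope of the retained curves. So the calibrated envelope band lies inside the constant band, and it has smaller area unless the two coincide almost everywhere.

## 3 Conformal Prediction Bands

### 3.1 Conformal Prediction

Let $\mathcal T\subset\mathbb R^d$ be compact, with Lebesgue measure $|\mathcal T|>0$. Curves belong to $L^\infty(\mathcal T)$, whose norm is written $\|\cdot\|$. Remark 2 discusses the use of ordinary suprema instead. All integrals are over $\mathcal T$.

Independently of the data, the indices of $Y_1,\dots,Y_n$ are split into a training set $\mathcal I_1$ of size $m$ and a calibration set $\mathcal I_2$ of size $l$. A measurable score function is built from the training curves. It assigns scores $R_j$ to the calibration curves and $R_{n+1}$ to a candidate curve $y$. For $\alpha\in(0,1)$, the split conformal set consists of the $y$ such that

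$$\big|\{j\in\mathcal I_2\cup\{n+1\}:R_j\ge R_{n+1}\}\big|>(l+1)\alpha. \tag{1}$$

In the smoothed set, each index with $R_j=R_{n+1}$ is counted with weight $\tau$, an independent uniform variable on $[0,1]$.

**Theorem A** (DFV, Theorem 1 and Appendix A.1). *Let $Y_1,\dots,Y_{n+1}$ be exchangeable, and let the $l+1$ scores be almost surely distinct. The split conformal set contains $Y_{n+1}$ with probability*

$$1-\frac{\lfloor(l+1)\alpha\rfloor}{l+1}\in\Big[1-\alpha,\;1-\alpha+\frac1{l+1}\Big),$$

*and the smoothed set contains it with probability $1-\alpha$.*

DFV's continuity assumption serves to exclude ties. Appendix A.1 recalls the standard rank argument, for which we claim no novelty. For smoothed sets with ties, see Angelopoulos et al. (2024, Theorem 9.3).

### 3.2 Efficiency: the Calibration Envelope

Let $g_{\mathcal I_1}$ be a bounded predictor built from the training set, and let $e_j=|Y_j-g_{\mathcal I_1}|$ be the residual curves. Put $r=\lceil(l+1)(1-\alpha)\rceil$. Like DFV, we assume $r\le l$, since otherwise every curve satisfies (1).

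A modulation function is a bounded measurable function $s>0$. It gives a curve $y$ the score $\|(y-g_{\mathcal I_1})/s\|$. Let

$$k^s=\text{the $r$th smallest of the numbers }\|e_j/s\|,\quad j\in\mathcal I_2.$$

Condition (1) says that at least $\lfloor(l+1)\alpha\rfloor=l+1-r$ calibration scores are $\ge R_{n+1}$, that is, $R_{n+1}\le k^s$. The prediction set and its area are therefore

$$\mathcal C^s=\{y:|y-g_{\mathcal I_1}|\le k^s s\},\qquad \mathcal Q(s)=2k^s\int s.$$

The half-width $k^s s$ does not change when $s$ is multiplied by a positive constant. In particular, the constant function $s^0=1/|\mathcal T|$ gives half-width $k$, the $r$th smallest of the $\|e_j\|$, $j\in\mathcal I_2$. Define

$$\mathcal H_2=\{j\in\mathcal I_2:\|e_j\|\le k\},\qquad M_2=\max_{j\in\mathcal H_2}e_j,\qquad \bar s^c=\frac{M_2}{\int M_2}.$$

By definition,

$$|\mathcal H_2|\ge r\qquad\text{and}\qquad\|M_2\|=k. \tag{2}$$

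When using $\bar s^c$ we assume, with DFV, that $M_2>0$. Remark 1 covers their adjustment for zeros.

**Theorem B** (containing DFV, Theorem 3). *Every modulation function with $M_2\le s\le k$ satisfies $k^s=1$. In particular, $\mathcal C^{\bar s^c}$ has half-width $M_2$ and is contained in $\mathcal C^{s^0}$, and*

$$\mathcal Q(s^0)-\mathcal Q(\bar s^c)=2\int(k-M_2)\ge0. \tag{3}$$

*The two areas are equal if and only if $M_2$ is constant almost everywhere.*

The proof, in Appendix A.2, is the chain

$$1\le\frac{k}{\|s\|}\le k^s\le\Big\|\frac{M_2}{s}\Big\|\le1.$$

*Remark 1.* If $M_2$ has zeros but $\int M_2>0$, DFV add a positive constant and renormalize. The result is proportional to $k(M_2+\eta)/(k+\eta)$ for some $\eta>0$. This is a convex combination of $M_2$ and $k$, so Theorem B applies to it. The gap in (3) is multiplied by $k/(k+\eta)$, and the equality case is the same.

*Remark 2.* The proof works verbatim with ordinary suprema and with inequalities at every point. It gives (3), with equality exactly when $M_2=k$ almost everywhere. This is equivalent to "constant almost everywhere" whenever the supremum of $M_2$ equals its essential supremum, as it does for continuous functions on an interval. Without that proviso the shorter wording would be false, as $M_2=1+\mathbf 1_{\{0\}}$ on $[0,1]$ shows.

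*Remark 3.* Any $r\in\{1,\dots,l\}$ may be used, which covers the rank arising in the smoothed procedure. The origin of the residuals is also irrelevant. Taking regression residuals on a disjoint union of domains gives the inequality of Diquigiovanni et al. (2022).

Counting the curves that a band contains also shortens the proof of DFV's strict comparison. Since it involves point values, suprema are ordinary ones from here on.

**Theorem C** (DFV, Theorem 4). *Suppose $|\mathcal H_2|=r$. For each $i\in\mathcal I_2\setminus\mathcal H_2$, let $t_i^*$ maximize $e_i$. Let $s^d$ be a modulation function with integral one that differs from $\bar s^c$ on a set of positive measure. If $s^d(t_i^*)\le\bar s^c(t_i^*)$ for all these $i$, then $\mathcal Q(s^d)>\mathcal Q(\bar s^c)$.*

The proof is in Appendix A.2.

### 3.3 Efficiency: the Training Envelope

Theorem A does not apply to $\bar s^c$, which depends on the calibration curves. DFV therefore use its training analogue in practice. Let $\gamma$ be the $\lceil(m+1)(1-\alpha)\rceil$th smallest of the $\|e_j\|$, $j\in\mathcal I_1$, or the largest if that rank exceeds $m$. Put

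$$\mathcal H_1=\{j\in\mathcal I_1:\|e_j\|\le\gamma\},\qquad M_1=\max_{j\in\mathcal H_1}e_j,\qquad\bar s=\frac{M_1}{\int M_1}.$$

Their Theorem 2 assumes that $m/n$ is a constant in $(0,1)$ and that $\mathrm{Var}[g_{\mathcal I_1}(t)]\to0$. It asserts that, for every $\alpha$, the functions $\bar s$ and $\bar s^c$ have a common limit, and so do their bands. In this generality both assertions fail.

**Example.** Fix $\alpha\in(0,1)$ and $0<b<1/2$. On $[0,1]$, let $\phi(t)=1-(1-b)t$ and $\psi(t)=\phi(1-t)$. With $U$ uniform on $[-1,1]$, draw independent copies of

$$Y=\begin{cases}U\phi,&|U|\le1-\alpha,\\ U\psi,&|U|>1-\alpha.\end{cases}$$

Take $m=l$ and $g_{\mathcal I_1}=0$, the true mean. Appendix A.3 shows that, on an event whose probability tends to $1/4$,

$$\frac{\mathcal Q(\bar s)}{\mathcal Q(s^0)}=\frac{1+b}{2b}\qquad\text{and}\qquad\bar s^c-\bar s\ge\psi-2\phi. \tag{4}$$

The ratio exceeds one and can be made arbitrarily large, whereas $\mathcal Q(\bar s^c)\le\mathcal Q(s^0)$. Moreover, $\psi-2\phi$ is positive near $t=1$. Thus neither the bands nor the modulation functions have a common limit in probability.

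In this example the curves change shape exactly at the quantile being estimated. The next theorem shows that such levels are exceptional.

**Theorem D.** *Let the $Y_j$ be i.i.d. with continuous paths, and let $m,l\to\infty$. Suppose that $\|g_{\mathcal I_1}-g\|\to0$ in probability for a fixed continuous $g$, and put $Z=Y_1-g$. Suppose that $\|Z\|$ has no atoms and that $\mathbb P(Z(t)=0)=0$ for each $t$. Then the following hold for almost every $\alpha$, and for every $\alpha$ if the support of $Z$ in $C(\mathcal T)$ is convex.*

1. *The half-width of $\mathcal C^{\bar s}$ is $\kappa M_1$, where $\kappa\to1$ in probability. Moreover, $\mathcal Q(\bar s)\le(1+o_{\mathbb P}(1))\,\mathcal Q(s^0)$.*
2. *$M_1$ and $M_2$ converge in $L^1(\mathcal T)$, in probability, to the same positive deterministic function. Hence the half-widths of $\mathcal C^{\bar s}$ and $\mathcal C^{\bar s^c}$ converge to that function, and $\bar s$ and $\bar s^c$ converge to its normalization.*

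The proof is in Appendix A.3. Gaussian laws have convex support. The Example meets all the hypotheses other than convexity, so "almost every" cannot be improved in general.

## 4 Conclusion

DFV's efficiency theorem follows from the fact that a band squeezed between the calibration envelope and the constant band is already calibrated. This fact gives the inequality, its equality case and an inclusion of bands. It also covers ties, smoothing and the adjustment for zeros.

The passage to the training envelope cannot be proved as originally stated. Theorem D recovers it at the price of stronger hypotheses and, in general, a null set of levels. The coverage guarantee is unaffected.

## Supplementary material

### A.1 Proofs of Section 3.1

**Proof of Theorem A.** For $y=Y_{n+1}$, the count $N$ in (1) is the rank from the top of one of $l+1$ distinct exchangeable scores. It is therefore uniform on $\{1,\dots,l+1\}$, and exactly $\lfloor(l+1)\alpha\rfloor$ of its values violate (1). The bounds follow from $x-1<\lfloor x\rfloor\le x$. The smoothed count is $N-1+\tau$, which is uniform on $[0,l+1]$. ∎

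### A.2 Proofs of Section 3.2

**Proof of Theorem B.** Let $s$ be any modulation function. Every $j\in\mathcal I_2$ satisfies $\|e_j/s\|\ge\|e_j\|/\|s\|$. The indices in $\mathcal H_2$, of which there are at least $r$, satisfy $\|e_j/s\|\le\|M_2/s\|$. Taking $r$th smallest values gives

$$\frac{k}{\|s\|}\le k^s\le\Big\|\frac{M_2}{s}\Big\|. \tag{5}$$

If $M_2\le s\le k$, the left side is at least $1$ and the right side is at most $1$, so $k^s=1$.

By (2) we may take $s=M_2$. Thus $\mathcal C^{\bar s^c}$ has half-width $M_2\le k$, which gives the inclusion and (3). The integral in (3) vanishes exactly when $M_2=k$ almost everywhere. Since $k=\|M_2\|$, this holds exactly when $M_2$ is constant almost everywhere. ∎

**Proof of Theorem C.** Suppose $\mathcal Q(s^d)\le\mathcal Q(\bar s^c)$, that is, $k^{s^d}\le\int M_2$. Then $w=(\int M_2)\,s^d$ dominates at least $r$ calibration residuals. It dominates none outside $\mathcal H_2$, because for those indices

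$$w(t_i^*)\le M_2(t_i^*)\le k<e_i(t_i^*).$$

Hence it dominates all $r$ residuals in $\mathcal H_2$, so $w\ge M_2$. Since $\int w=\int M_2$, we get $s^d=\bar s^c$ almost everywhere, a contradiction. ∎

### A.3 Proofs of Section 3.3

**Proof of (4).** Note that $\|e_j\|=|U_j|$. Let $N_i$ count the indices in $\mathcal I_i$ with $|U_j|\le1-\alpha$. The two counts are independent $\mathrm{Bin}(l,1-\alpha)$ variables, and $r=l(1-\alpha)+O(1)$. By the central limit theorem, $\mathbb P(N_1\ge r>N_2)\to1/4$.

On this event $\gamma\le1-\alpha<k$, so $M_1=\gamma\phi$ and $k\psi\le M_2\le k$. Hence $\bar s=2\phi/(1+b)\le2\phi$ and $\bar s^c\ge\psi$.

The score $\|e_j/\phi\|$ equals $|U_j|$ if $|U_j|\le1-\alpha$, and $|U_j|/b$ otherwise. It is increasing in $|U_j|$, so $k^\phi=k/b$. Thus $\mathcal Q(\bar s)=k(1+b)/b$, while $\mathcal Q(s^0)=2k$. ∎

**Proof of Theorem D.** Write $Z_j=Y_j-g$ and $\Delta=\|g_{\mathcal I_1}-g\|$, so that $\|e_j-|Z_j|\|\le\Delta$. Let $S$ be the support of $Z$ in the separable space $C(\mathcal T)$. Then $Z\in S$ almost surely, and every open set that meets $S$ has positive probability.

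Let $q>0$ be the smallest number with $\mathbb P(\|Z\|\le q)=1-\alpha$, and put

$$S_-=\{z\in S:\|z\|<q\},\qquad S_+=\{z\in S:\|z\|>q\},$$

$$E_u(t)=\sup\{|z(t)|:z\in S,\ \|z\|<u\},$$

with $\sup\emptyset=0$. Each $E_u$ is bounded and lower semicontinuous, hence integrable. We use two conditions on $\alpha$:

- **(a)** $\operatorname{dist}(S_-,S_+)=0$;
- **(b)** $\int E_u\to\int E_q$ as $u\downarrow q$.

*Step I: the conditions hold at the stated levels.* Take a countable base of open balls in $C(\mathcal T)$. For each ball $B$ that meets $S$, record the infimum and supremum of the norm on $B\cap S$. Almost surely $\|Z\|$ is none of these countably many numbers. In that case every basic ball containing $Z$ contains points of $S$ of both smaller and larger norm. So (a) holds almost surely with $\|Z\|$ in place of $q$. When $\alpha$ is uniform, $q$ has the law of $\|Z\|$, and hence (a) holds for almost every $\alpha$.

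Condition (b) fails for at most countably many $\alpha$, because $u\mapsto\int E_u$ is monotone and $\alpha\mapsto q$ is injective.

Now let $S$ be convex and $\alpha$ arbitrary. Along a segment from $S_-$ to $S_+$ the norm is convex, so it equals $q$ at just one point. This gives (a). For (b), fix $z_0\in S_-$ and $\theta\in(0,1)$. If $u>q$ is close enough to $q$, the map $z\mapsto(1-\theta)z+\theta z_0$ sends $\{z\in S:\|z\|<u\}$ into $S_-$. It moves each point by at most $2\theta u$, so $E_q\le E_u\le E_q+2\theta u$. Since $\theta$ is arbitrary, (b) follows.

From now on assume (a) and (b). We write "w.h.p." for "with probability tending to one".

*Step II: both envelopes nearly dominate each central curve.* By (a), $\|Z\|$ has positive probability in both $(q-\varepsilon,q)$ and $(q,q+\varepsilon)$ for every $\varepsilon>0$. By the law of large numbers, the relevant order statistics of the $\|Z_j\|$ converge to $q$ in probability. They differ from $\gamma$ and $k$ by at most $\Delta$, so $\gamma,k\to q$ in probability.

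Fix $z\in S_-$ and $\varepsilon>0$, and choose $0<2\rho<\min(\varepsilon,q-\|z\|)$. W.h.p., $\Delta<\rho$, $\min(\gamma,k)>\|z\|+2\rho$, and each $\mathcal I_i$ contains an index $j$ with $\|Z_j-z\|<\rho$. Such an index belongs to $\mathcal H_i$. Therefore

$$M_i\ge|z|-\varepsilon\quad\text{w.h.p.},\qquad i=1,2. \tag{6}$$

For each $t$, some $z\in S_-$ has $z(t)\ne0$. By compactness, there are $c>0$ and finitely many $z\in S_-$ whose absolute values have maximum at least $2c$ throughout $\mathcal T$. Thus $E_q\ge2c$, and (6) gives $M_1,M_2\ge c$ w.h.p.

*Step III: the scale factor.* Consider the union of the open $\varepsilon$-balls centred in $S_-$. It contains $S_-$, which has probability $1-\alpha$, and by (a) it meets $S_+$. Its probability therefore exceeds $1-\alpha$. By separability, the same is true of the union of finitely many of these balls.

W.h.p., at least $r$ of the $Z_j$, $j\in\mathcal I_2$, lie in that finite union. Applying (6) to its centres shows that, w.h.p., all these indices satisfy

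$$e_j\le M_1+2\varepsilon+\Delta\le(1+3\varepsilon/c)\,M_1.$$

So $\kappa=k^{M_1}\le1+3\varepsilon/c$ w.h.p. Also $\kappa\ge k/\gamma$ by (5), since $\|M_1\|=\gamma$. Hence $\kappa\to1$ in probability. Finally, $\mathcal Q(\bar s)\le(\kappa\gamma/k)\,\mathcal Q(s^0)$, which proves part 1.

*Step IV: the common limit.* Fix $\varepsilon>0$. By (b), choose $u>q$ with $\int(E_u-E_q)<\varepsilon$. By separability and monotone convergence, choose a maximum $L$ of finitely many $|z|$, $z\in S_-$, with $\int(E_q-L)<\varepsilon$.

W.h.p., every $j\in\mathcal H_i$ has $\|Z_j\|\le\max(\gamma,k)+\Delta<u$. Together with (6), this gives, w.h.p.,

$$L-\varepsilon\le M_i\le E_u+\varepsilon.$$

The function $E_q$ lies between the same bounds, so $\int|M_i-E_q|\le2\varepsilon(1+|\mathcal T|)$ w.h.p. Since $\int E_q>0$ and $\kappa\to1$, part 2 follows. ∎
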